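\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A coordinatewise proof of the unified recovery bound for noise-aware $\ell_q$ minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short proof of the stable recovery bound of Dong, Yang and Dai for $\ell_q$ $(0<q\leq1)$ minimization under a mutual coherence condition, with the same sparsity requirement and the same constant. We scale the error so that its squared Euclidean norm equals the sparsity of the ideal signal. The bound then follows by summing one scalar inequality over the coordinates and expanding a square. No optimality conditions or auxiliary optimization problems are needed. The argument also gives a bound free of the error-dependent parameter $\gamma$, which interpolates between the $\ell_0$ and $\ell_1$ bounds of Donoho, Elad and Temlyakov.
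\end{abstract}

\section{Introduction}
Let $x_0\in\mathbb R^n$ be a signal with $N=\|x_0\|_0\geq1$ nonzero entries, observed through a dictionary $A\in\mathbb R^{m\times n}$ as $y=Ax_0+w$, where $\|w\|_2\leq\epsilon$. Given a tolerance $\sigma\geq\epsilon$, one may estimate $x_0$ by solving
\begin{equation}\label{P0}
(P_{0,\sigma}):\quad\min_x~\|x\|_0\quad\text{s.t.}~~\|y-Ax\|_2\leq\sigma.
\end{equation}
This problem is NP-hard \cite{Natarajan}, and it is often replaced by
\begin{equation}\label{Pq}
(P_{q,\sigma}):\quad\min_x~\|x\|_q\quad\text{s.t.}~~\|y-Ax\|_2\leq\sigma,
\end{equation}
where $\|x\|_q=(\sum_i|x_i|^q)^{1/q}$ and $0<q\leq1$. We write $x^*$ for a global solution and $e=x^*-x_0$ for its error.

Many estimates of $e$ involve restricted isometry constants \cite{CRT,SCY,FL}. An easily computed alternative is the {\it mutual coherence}. Throughout, the columns $A_i$ of $A$ have unit Euclidean norm, and\footnote{The absolute value is missing from the displayed definition in \cite{DYD}, but it is present in the definition used in the proof there.}
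\begin{equation}\label{M}
M=\max_{i\neq j}|A_i^TA_j|.
\end{equation}
The results that concern us all have the following form, for some constant $K$: if
\begin{equation}\label{sparse}
N<\frac{M+1}{KM}
\end{equation}
(no restriction when $M=0$), then
\begin{equation}\label{bound}
\|e\|_2^2\leq\frac{(\epsilon+\sigma)^2}{1-M(KN-1)}.
\end{equation}
Three such results are:\\
1. $K=2$ for $(P_{0,\sigma})$, by Donoho, Elad and Temlyakov \cite{DET}.\\
2. $K=4$ for $(P_{1,\sigma})$, by the same authors.\\
3. $K=4^{1/q}/\gamma^{2/q-2}$ for $(P_{q,\sigma})$, by Dong, Yang and Dai \cite[Theorem 3.2]{DYD}. Here $\gamma>0$ is, by definition, a number such that
\begin{equation}\label{gamma}
(\gamma N)^{1/q-1}\|e\|_1\leq\|e\|_q.
\end{equation}
The value $\gamma=1/N$ always qualifies, and larger values qualify when the error is spread over many entries.

Bounds of other forms are known as well. Cai, Wang and Xu \cite{CWX} proved stability of the $\ell_1$ model for all $N<(M^{-1}+1)/2$. Coherence conditions for the $\ell_q$ model appear in \cite{PSB} and, through a restricted eigenvalue condition, in \cite{LHLYJ}.

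The only proof of the third result that we know is the original one, which follows the method of \cite{DET}. It uses four preliminary lemmas and a KKT argument. It then passes through six maximization problems, the last two in four auxiliary variables that describe $e$ on and off the support $\mathcal S$ of $x_0$. For $q=1$ there is a known shortcut through the chain $\|e\|_1\leq2\|e_{\mathcal S}\|_1\leq2\sqrt N\|e\|_2$; see Tang and Nehorai \cite{TN} and the textbook treatment in \cite[Ch.~5]{Elad}. That shortcut is the closest predecessor of our argument.

Our contribution is a direct proof of the third result for all $q$ and $\gamma$. On the scale $\|e\|_2^2=N$, all that is needed from the minimization is $\|e\|_q^q\leq2N$, and this is the sum of $n$ copies of one scalar inequality. The scalar inequality is a merged, coordinatewise form of the cone constraint and the H\"older estimate that are standard in $\ell_q$ recovery \cite{FL,DYD,LHLYJ}. The lower estimate of $\|Ae\|_2^2$ that ends the proof is taken from \cite{DET}. Both are proved below.

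Section II contains the scalar inequality. Section III proves the recovery bound and then removes $\gamma$ from it. Section IV gives a brief summary.

\section{A basic lemma}
Let $\mathbf 1_{b\neq0}$ equal $1$ if $b\neq0$ and $0$ otherwise.

\begin{lemma}\label{scalar}
For all $a,b\in\mathbb R$ and $0<q\leq1$,
\begin{equation}\label{scalarineq}
|a|^q+|b|^q-|a+b|^q\leq qa^2+(2-q)\mathbf 1_{b\neq0}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $b=0$, the left side vanishes. Otherwise, use
\begin{equation*}
|a|^q+|b|^q-|a+b|^q\leq2|a|^q\leq qa^2+(2-q).
\end{equation*}
The first step holds because $|b|\leq|a+b|+|a|$ and $t\mapsto t^q$ is increasing and subadditive on $[0,\infty)$ (it is concave and vanishes at $0$). The second is the arithmetic--geometric mean inequality for $a^2$ and $1$, with weights $q/2$ and $1-q/2$.
\end{IEEEproof}

\section{Main results and discussion}
We first prove the theorem of \cite{DYD}, and then examine the one step in which $\gamma$ occurs.

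\subsection{The recovery bound}

\begin{theorem}\label{main}
Let $0<q\leq1$ and $\sigma\geq\epsilon$. Let $x^*$ be any global solution of $(P_{q,\sigma})$, and let $\gamma>0$ satisfy \eqref{gamma} for $e=x^*-x_0$. If
\begin{equation}\label{mainsparse}
N<\frac{\gamma^{2/q-2}(M+1)}{4^{1/q}M},
\end{equation}
then
\begin{equation}\label{mainbound}
\|x^*-x_0\|_2^2\leq
\frac{(\epsilon+\sigma)^2}{1-M\Bigl(\dfrac{4^{1/q}}{\gamma^{2/q-2}}N-1\Bigr)}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $K=4^{1/q}/\gamma^{2/q-2}$. Condition \eqref{mainsparse} says that $1-M(KN-1)>0$, so the case $e=0$ is trivial. Multiplying $x_0,x^*,y,\epsilon,\sigma$ by one positive number affects neither the hypotheses nor the conclusion. We may therefore assume that $\|e\|_2^2=N$.

Since $x_0$ is feasible, $\|x_0+e\|_q^q\leq\|x_0\|_q^q$. Summing \eqref{scalarineq} over $(a,b)=(e_i,(x_0)_i)$ thus gives
\begin{equation}\label{key}
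\|e\|_q^q\leq qN+(2-q)N=2N.
\end{equation}
By the definition \eqref{gamma} of $\gamma$,
\begin{equation}\label{l1}
\|e\|_1^2\leq\frac{(2N)^{2/q}}{(\gamma N)^{2/q-2}}=KN^2.
\end{equation}
Finally, $Ae=(Ax^*-y)+(y-Ax_0)$ has norm at most $\sigma+\epsilon$, so
\begin{equation}\label{gram}
\begin{aligned}
(\epsilon+\sigma)^2&\geq\|Ae\|_2^2=\|e\|_2^2+\sum_{i\neq j}e_ie_jA_i^TA_j\\
&\geq\|e\|_2^2-M\bigl(\|e\|_1^2-\|e\|_2^2\bigr)\\
&\geq N\bigl(1-M(KN-1)\bigr).
\end{aligned}
\end{equation}
As $N=\|e\|_2^2$, this is \eqref{mainbound}.
\end{IEEEproof}

The theorem covers every $\gamma$ permitted in \cite{DYD}. If one $\gamma$ satisfies \eqref{gamma} for all global solutions, then \eqref{mainbound} holds uniformly on the solution set, which is the form stated there.

Optimality was used only through $\|x^*\|_q\leq\|x_0\|_q$, so the bound holds for every feasible point with this property. In particular, the constraint in \eqref{Pq} need not be active. The proof in \cite{DYD} invokes a lemma asserting that it is, although it is inactive when $\|y\|_2<\sigma$, where $x^*=0$.

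\subsection{On removing the parameter $\gamma$}
The admissible values of $\gamma$ depend on the unknown error. However, $\gamma$ enters only in \eqref{l1}, and $\|e\|_1$ can also be estimated from \eqref{key} without it.

\begin{corollary}\label{free}
Let $0<q\leq1$, $\sigma\geq\epsilon$ and $K=4^{1/(2-q)}$. If \eqref{sparse} holds, then every global solution of $(P_{q,\sigma})$ satisfies \eqref{bound}.
\end{corollary}
\begin{IEEEproof}
As before, we may assume that $\|e\|_2^2=N$, and then \eqref{key} holds. Put $\theta=1/(2-q)\in(1/2,1]$, so that $q\theta+2(1-\theta)=1$. H\"older's inequality gives
\begin{equation*}
\|e\|_1\leq\bigl(\|e\|_q^q\bigr)^{\theta}\bigl(\|e\|_2^2\bigr)^{1-\theta}\leq2^\theta N.
\end{equation*}
Hence $\|e\|_1^2\leq KN^2$, and \eqref{gram} applies with this $K$.
\end{IEEEproof}

The constant $4^{1/(2-q)}$ equals $4$ at $q=1$ and decreases to $2$ as $q\downarrow0$, so it joins the two results of \cite{DET}. For fixed $q<1$, the constant of Theorem \ref{main} is strictly decreasing in $\gamma$ and equals $4^{1/(2-q)}$ at $\gamma=4^{1/(2-q)}$. There are therefore two cases.

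{\bf Case 1:} if $\gamma<4^{1/(2-q)}$, Corollary \ref{free} has the smaller $K$. For $M>0$ it gives a weaker sparsity requirement and a smaller error bound.

{\bf Case 2:} if $\gamma\geq4^{1/(2-q)}$, Theorem \ref{main} is at least as strong as the corollary.

For instance, at $q=1/2$ the two constants are $16/\gamma^2$ and $4^{2/3}\approx2.52$. In \cite{DYD}, improving on the value $K=4$ required $\gamma>2$. The corollary improves on it for every $q<1$ with no assumption on the error. This comparison concerns bounds of the form \eqref{bound}; we do not claim that the corollary gives the widest sparsity range for stable recovery (compare \cite{CWX}).

\section{Conclusion}
After the normalization $\|e\|_2^2=N$, the recovery bound of Dong, Yang and Dai follows from a two-variable inequality, the definition of $\gamma$, and the expansion of $\|Ae\|_2^2$. Using H\"older's inequality in place of the definition of $\gamma$ gives a companion bound whose constant depends only on $M$, $N$ and $q$.

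\end{document}
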